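\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}.}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\te}{\tilde e}
\newcommand{\ddt}{\tfrac{d}{dt}}

\title{Neural Collapse under Gradient Flow and Gradient Descent\\ at Any Initialization Scale for Orthogonally Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Collapse (NC) is the tendency of trained classifiers to organize their last-layer features into a rigid geometric pattern. Min, Zhu and Vidal proved that gradient flow on a two-layer ReLU network reaches NC on orthogonally separable data from a small, balanced initialization. With more than two classes, they also need a stronger separability condition, and every neuron must start aligned with a class. We replace these hypotheses by a necessary and sufficient condition: at some time, each class has one neuron with the correct sign pattern. The remaining neurons and the scale of the weights are arbitrary. The criterion also holds for gradient descent and shuffled SGD with an explicit constant step size, and the limit is a global maximizer of the margin. As a consequence, sufficiently wide networks reach NC from Gaussian initialization of any variance. We show that the exponential dependence of our width bound on the separability constant is unavoidable, and that a small structured initialization needs only two neurons per class.
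\end{abstract}

\section{Introduction}
Classifiers that are trained well past zero training error often display \emph{Neural Collapse} (NC)~\cite{papyan}, which consists of three properties:
\begin{enumerate}
\item \emph{Variability collapse}: the last-layer features of each class concentrate;
\item \emph{Separation}: the features of different classes move as far apart as they can;
\item \emph{Self-duality}: the last-layer classifier mirrors the class features.
\end{enumerate}
Much of the theory treats the features as free variables~\cite{mixon,ji2021,zhu}. Min, Zhu and Vidal~\cite{mzv} instead follow gradient flow (GF) on a two-layer ReLU network with orthogonally separable inputs, and prove that it converges in direction to an NC solution. Their theorem assumes a small and exactly balanced initialization. For $K>2$ classes it also assumes a stricter separability inequality and a \emph{semi-local} initialization, in which both weight vectors of \emph{every} neuron are already aligned with one class. This excludes wide, randomly initialized networks, and relaxing these assumptions is left open in~\cite{mzv}.

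The assumptions are used to make all neurons specialize, so that the network splits into $K$ linear networks. We show that no such splitting is needed. One specialized neuron per class already forces the weights to grow at a rate that only a globally optimal network can sustain.

\para{Paper contributions}
\begin{enumerate}
\item Theorem~\ref{thm:main} characterizes the trajectories that converge to NC, for every $K\ge2$, every orthogonally separable dataset and every initialization. It covers GF, gradient descent and shuffled SGD, and identifies the limit as a global maximizer of the margin.
\item Theorem~\ref{thm:random} proves NC from isotropic random initialization of any scale. Its width bound does not depend on the input dimension, and for fixed $K$ its exponent is optimal up to a factor $O(\log n)$. Theorem~\ref{thm:small} extends the binary theorem of~\cite{mzv} to $K$ classes and gives a data-independent initialization shape of width $2K$.
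\item Section~\ref{sec:discussion} develops the main tool, a sharp lower bound on the growth of a specialized neuron that holds however the softmax probabilities vary in time. The proofs need no outside result on directional convergence or on KKT points.
\end{enumerate}

\para{Notations} Norms are Euclidean or Frobenius, $[N]=\{1,\dots,N\}$, and $\sigma(z)=z_+=\max\{z,0\}$. The standard basis of $\R^K$ is $e_1,\dots,e_K$. We put $\kappa=\sqrt{K/(K-1)}$ and $\te_k=\kappa(e_k-\frac1K\mathbf 1)$. These unit vectors sum to zero, and for $l\ne k$,
\[
\textstyle\ip{\te_k}{\te_l}=-\frac1{K-1},\qquad \ip{\te_k}{e_k-e_l}=\kappa,\qquad \frac1{K-1}\sum_{l\neq k}(e_k-e_l)=\kappa\te_k .
\]
The letter $C$ denotes finite constants that may depend on the data and the trajectory, but not on time.

\section{Preliminaries}
\para{Orthogonally separable data} The data are nonzero points $x_1,\dots,x_n\in\R^D$ with labels $y_i\in[K]$, where $K\ge2$ and each class $\I_k=\{i:y_i=k\}$ is nonempty. Our only assumption on them is Assumption~1 of~\cite{mzv}.

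\begin{assumption}[Orthogonal separability]\label{as:data}
There are $\mu_s,\mu_d\in(0,1]$ such that $\ip{x_i}{x_{i'}}\ge\mu_s\|x_i\|\|x_{i'}\|$ if $y_i=y_{i'}$, and $\ip{x_i}{x_{i'}}\le-\mu_d\|x_i\|\|x_{i'}\|$ if $y_i\ne y_{i'}$.
\end{assumption}

Let $X=\max_i\|x_i\|$ and $\lambda=\mu_s\min_i\|x_i\|^2$. Let $\gamma_k=\max_{\|u\|=1}\min_{i\in\I_k}\ip{u}{x_i}$, with maximizer $u_k$. The vector $\gamma_ku_k$ is the point of least norm in the convex hull of class $k$. Hence $\lambda\le\gamma_k^2\le X^2$, and $\ip{u_k}{x_i}<0$ for $i\notin\I_k$. Set
\[
\Gamma=\sum_{k=1}^K\frac1{\kappa\gamma_k},\qquad s_k=\frac1{\sqrt{2\Gamma\kappa\gamma_k}}=\sqrt{\frac{\gamma_k^{-1}}{2\sum_l\gamma_l^{-1}}}.
\]

\para{Two-layer ReLU network} The parameter $\theta=(W,V)$ consists of $h\ge K$ neurons $(w_j,v_j)\in\R^D\times\R^K$, the columns of $W$ and $V$. The feature of $x$ is $\phi_\theta(x)=\sigma(W^\top x)$ and the output is $f(x;\theta)=V\phi_\theta(x)$. The \emph{margins} are
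\[
m_{il}(\theta)=\ip{e_{y_i}-e_l}{f(x_i;\theta)},\qquad m(\theta)=\min_{i,l}m_{il}(\theta).
\]
Here and below, pairs $(i,l)$ satisfy $l\neq y_i$. The cross-entropy loss is $\mathcal L=\sum_i\log(1+\sum_le^{-m_{il}})$. The softmax probabilities $p_{il}=e^{-m_{il}}/(1+\sum_{l'}e^{-m_{il'}})$ of the wrong labels satisfy
\begin{equation}\label{eq:p}
\textstyle 0<p_{il}\le e^{-m_{il}},\qquad \sum_{l'}p_{il'}\ge\frac12e^{-(m_{il})_+}.
\end{equation}

\para{Gradient flow and gradient descent} Given subgradients $\xi_{ij}\in\partial\sigma(\ip{w_j}{x_i})$, let $G_{il}$ be the vector with $j$-th block
\[
\big(\xi_{ij}\ip{v_j}{e_{y_i}-e_l}\,x_i,\ \ \sigma(\ip{w_j}{x_i})(e_{y_i}-e_l)\big).
\]
A \emph{GF trajectory} is a locally absolutely continuous curve $\theta(t)$, $t\ge0$, with $\dot\theta=\sum_{i,l}p_{il}G_{il}$ almost everywhere, for some measurable choice of the $\xi_{ij}$. This includes every solution of the Clarke inclusion $\dot\theta\in-\partial\mathcal L(\theta)$. An \emph{SGD trajectory} with step size $\eta>0$ is a sequence
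\[
\textstyle\theta(t+1)=\theta(t)+\eta\sum_{i\in B_t}\sum_lp_{il}G_{il},
\]
where the steps are grouped into consecutive epochs and the batches $B_t$ of each epoch partition $[n]$. The batches, their order and the subgradients are arbitrary. Gradient descent is the case $B_t=[n]$.

With $L=\sqrt2X$ we have
\begin{equation}\label{eq:G}
\|G_{il}\|\le L\|\theta\|,\qquad \ip{\theta}{G_{il}}=2m_{il}.
\end{equation}
At almost every $\theta$, the gradient of $m_{il}/\|\theta\|^2$ is therefore the component of $G_{il}/\|\theta\|^2$ orthogonal to $\theta$. It follows that
\begin{equation}\label{eq:lip}
\text{the local Lipschitz constant of $m_{il}/\|\theta\|^2$ at $\theta\neq0$ is at most $L/\|\theta\|$.}
\end{equation}

\begin{definition}[Anchor]
A neuron $(w,v)$ is an \emph{anchor} for class $k$ if
\[
\text{(i) }\ip{w}{x_i}>0\ \ \forall i\in\I_k,\qquad\text{(ii) }\ip{w}{x_i}<0\ \ \forall i\notin\I_k,\qquad\text{(iii) }\ip{v}{e_k-e_l}>0\ \ \forall l\ne k.
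\]
\end{definition}
The anchors for class $k$ form an open cone $\Sa_k$, which contains $(u_k,\te_k)$. We also use the open cones $\Q_k$, defined by (i) and (iii), and $\T_k$, defined by (ii) and (iii). The cones $\T_1,\dots,\T_K$ are pairwise disjoint.

\begin{remark}
Being an anchor depends only on the directions of $w$ and $v$, so it involves neither smallness nor balancedness. The scalar-output binary model of~\cite{mzv} is covered by the case $K=2$; see Appendix~\ref{app:remarks}.
\end{remark}

\section{Main Result: Neural Collapse at Any Initialization Scale}
Let $\M$ be the set of parameters
\begin{equation}\label{eq:M}
\textstyle\bar W=\sum_ks_ku_k\bar\phi_k^\top,\qquad \bar V=\sum_ks_k\te_k\bar\phi_k^\top,
\end{equation}
where $\bar\phi_1,\dots,\bar\phi_K\in\R^h$ are nonnegative unit vectors with disjoint supports. Each $\bar\theta\in\M$ has unit norm and has exactly the NC properties of~\cite[Theorem~1]{mzv}:
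\begin{enumerate}
\item (\textbf{Intra-class directional collapse}) $\phi_{\bar\theta}(x_i)=s_k\ip{u_k}{x_i}\bar\phi_k$ for $i\in\I_k$;
\item (\textbf{Orthogonal class means}) $\bar\phi_k\ge0$ and $\ip{\bar\phi_k}{\bar\phi_l}=0$ for $k\ne l$;
\item (\textbf{Projected self-duality}) $\bar V=\kappa(I-\frac1K\mathbf 1\mathbf 1^\top)[s_1\bar\phi_1,\dots,s_K\bar\phi_K]^\top$.
\end{enumerate}

\begin{theorem}[Characterization of convergence to NC]\label{thm:main}
Under Assumption~\ref{as:data}, let $\theta(t)$ be a GF trajectory, or an SGD trajectory with $\eta\le\lambda/(100\,nKX^3)$, started from any point. The following are equivalent.
\begin{enumerate}
\item[(a)] At some finite time, every class has at least one anchor.
\item[(b)] The limit $\lim_{t\to\infty}\theta(t)/\|\theta(t)\|$ exists and belongs to $\M$.
\item[(c)] The normalized margin $m(\theta(t))/\|\theta(t)\|^2$ converges to its global maximum, which is $1/(2\Gamma)$.
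\end{enumerate}
When they hold, $\|\theta(t)\|\to\infty$ and $\mathcal L(\theta(t))\to0$.
\end{theorem}

Condition (a) concerns only $K$ neurons. The other $h-K$ may be arbitrarily larger than the anchors and active on several classes, and the network may misclassify every point. The step size does not depend on the width or the initialization.

\para{NC from random initialization} Since the cones $\Sa_k$ are open and nonempty, neurons drawn independently from any fixed law of full support satisfy (a) at time zero, with probability tending to one as $h\to\infty$. For isotropic laws, the required width is governed by $\mu:=\min\{\sqrt{\mu_s},\mu_d\}$.

\begin{theorem}[Random initialization]\label{thm:random}\leavevmode
\begin{enumerate}
\item Let Assumption~\ref{as:data} hold. Suppose that the $2h$ vectors $w_j(0),v_j(0)$ have independent, uniformly distributed directions and arbitrary positive norms. If $\delta\in(0,1)$ and
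\[
h\ge8K\,n^{2/\mu^2}\log(K/\delta),
\]
then, with probability at least $1-\delta$, every trajectory as in Theorem~\ref{thm:main} satisfies (a)--(c).
\item For each $K\ge2$ there is $c_K>0$ such that, for all large $N$, some dataset satisfying Assumption~\ref{as:data} with $n=N+K-1$ and $\mu^{-2}=(K-1)^2(N+1)$ has the following property. Let $\theta_0$ have independent standard Gaussian entries. With probability at least $1-he^{-c_KN}$, for all sufficiently small $\epsilon>0$, no GF trajectory from $\epsilon\theta_0$ satisfies (a)--(c).
\end{enumerate}
\end{theorem}

Thus width $\exp(O_K(\mu^{-2}\log n))$ suffices for Gaussian weights of any variances, while width $\exp(\Omega_K(\mu^{-2}))$ can be necessary.

\para{NC in narrow networks} At small scale, anchors can also form during training. Let $\Pi_k$ be the Euclidean projection onto the convex cone generated by $\{x_i:i\notin\I_k\}$.

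\begin{theorem}[Small initialization]\label{thm:small}
Under Assumption~\ref{as:data}, suppose that for each $k$ some neuron $(w,v)$ of $\theta_0$ satisfies
\begin{equation}\label{eq:seed}
\max_{i\in\I_k}\ip{w}{x_i}>0,\qquad \ip{v}{\te_l}<-\|\Pi_kw\|\quad\forall l\ne k.
\end{equation}
Then, for all sufficiently small $\epsilon>0$, every GF trajectory from $\epsilon\theta_0$ satisfies (a)--(c).
\end{theorem}

For $K=2$ this contains the binary theorem of~\cite{mzv} (Appendix~\ref{app:remarks}). For general $K$, draw $w$ uniformly from the sphere of radius $1/K$ and take the $2K$ neurons $(\pm w,e_k)$, $k\in[K]$. Since $\ip{e_k}{\te_l}=-\kappa/K<-\|w\|$, this shape satisfies the hypothesis almost surely, although it is chosen without looking at the data.

\para{Zero loss does not imply NC} For binary orthogonally separable data, all KKT directions of the margin problem are globally optimal~\cite[Theorem~H.2]{lyu2021}. The multi-class case is different. Take $K=3$, $x_k=\te_k$, and the three neurons $-a(\te_k,\te_k)$ with $a>0$. All $p_{il}$ have a common value $p$, and GF reduces to $\dot a=\kappa pa$. Then $f(x_k)=a^2\te_k/2$ and the loss tends to zero. However, each neuron is active on two classes, and the normalized margin is $\kappa/12$, half of the optimum. A proof of Theorem~\ref{thm:main} must therefore use more than stationarity of the limit.

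\section{Detailed Discussions: Connecting Neural Collapse with the Growth of Anchors}\label{sec:discussion}

\subsection{Proof of Neural Collapse under Gradient Flow}\label{sec:gf}
We compare the growth of the anchors with that of the whole network. This strategy comes from work on scalar-output networks. Chizat and Bach~\cite{chizat} use it under the assumption that the dual variables converge, and Telgarsky~\cite{telgarsky} avoids that assumption through potential functions when neurons rotate little. Here both weight vectors of an anchor may rotate, and we have no control of the $p_{il}$. Lemma~\ref{lem:log} is the new ingredient that handles this.

\para{NC solutions are the global margin maximizers} We first solve the static problem with a dual certificate.

\begin{proposition}\label{prop:opt}
If $\|\theta\|=1$, then $m(\theta)\le1/(2\Gamma)$, with equality if and only if $\theta\in\M$.
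\end{proposition}
\begin{proof}
Write $\gamma_ku_k=\sum_{i\in\I_k}\omega_ix_i$ as a convex combination. For $w\in\R^D$ put
\[
\textstyle z_k=\gamma_k^{-1}\sum_{i\in\I_k:\ip{w}{x_i}>0}\omega_ix_i,\qquad A_k(w)=\ip{w}{z_k}\ge0 .
\]
Since $\ip{z_k}{u_k-z_k}\ge0$, we have $\|z_k\|^2+\|u_k-z_k\|^2\le1$. Thus $\|z_k\|\le1$, with equality only if $z_k=u_k$. Also $\ip{z_k}{z_l}\le0$ for $k\ne l$, so $\sum_kA_k^2=\ip{w}{\sum_kA_kz_k}\le\|w\|(\sum_kA_k^2)^{1/2}$. Consequently,
\begin{equation}\label{eq:cert}
\textstyle\|\sum_kA_k\te_k\|^2=\sum_kA_k^2-\frac1{K-1}\sum_{k\ne l}A_kA_l\le\|w\|^2 .
\end{equation}
For $w\ne0$, equality requires that exactly one $A_k$ be nonzero and that $w=\|w\|u_k$.

Averaging $m\le m_{il}$ over $l$ gives $m\le\kappa\ip{\te_k}{f(x_i;\theta)}$ for $i\in\I_k$. Multiply by $\omega_i/(\kappa\gamma_k)$ and sum over all $i$:
\[
\textstyle\Gamma m\le\sum_j\ip{v_j}{\sum_kA_k(w_j)\te_k}\le\sum_j\|v_j\|\|w_j\|\le\frac12 .
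\]
Equality forces each neuron to be a nonnegative multiple of some $(u_k,\te_k)$. For a unit $\theta$ of this form, let $S_k$ be the sum of $\|w_j\|^2$ over the neurons of type $k$. Then $m=\min_k\kappa\gamma_kS_k$ and $\sum_kS_k=\frac12=\sum_ks_k^2$. So $m=1/(2\Gamma)$ exactly when $S_k=s_k^2$ for all $k$, that is, when $\theta\in\M$.
\end{proof}

\para{Persistence of anchors} For a neuron $(w,v)$ and a fixed class $k$, write $a_i=\ip{w}{x_i}$ and $q_l=\ip{v}{e_k-e_l}$. Under GF, an anchor for class $k$ follows
\begin{equation}\label{eq:linear}
\textstyle\dot w=\sum_{i\in\I_k,\,l}p_{il}\,q_l\,x_i,\qquad \dot v=\sum_{i\in\I_k,\,l}p_{il}\,a_i\,(e_k-e_l).
\end{equation}
We view this as a linear system in $(w,v)$ with given coefficients $p_{il}(t)$. Under SGD the same formulas give the increments, with coefficients $\eta p_{il}\mathbf 1\{i\in B_t\}$. The next lemma is a multi-class version of an invariance used for binary labels in~\cite{phuong,min2024}.

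\begin{lemma}\label{lem:inv}
Under GF or SGD, a neuron that enters $\T_k$ or $\Sa_k$ never leaves that set. The cone $\Q_k$ is forward invariant for \eqref{eq:linear} and its discrete version. Along a solution in $\Q_k$, all $a_i$ with $i\in\I_k$ and all $q_l$ are nondecreasing.
\end{lemma}
\begin{proof}
While a neuron lies in $\T_k$, only class $k$ contributes to its update. Thus $w$ moves by nonnegative combinations of $\{x_i\}_{i\in\I_k}$, and $v$ by nonnegative combinations of $\{e_k-e_l\}_{l\neq k}$. The same holds for a solution of \eqref{eq:linear} in $\Q_k$. Such moves do not decrease $a_i$ for $i\in\I_k$ and do not increase $a_i$ for $i\notin\I_k$. They do not decrease any $q_l$, because $\ip{e_k-e_l}{e_k-e_{l'}}\in\{1,2\}$. There is therefore no first exit time.
\end{proof}

\para{Growth of anchors} The following inequality combines the perceptron argument~\cite{novikoff}, applied to every subset of the updates, with Hardy--Littlewood--P\'olya majorization.

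\begin{lemma}\label{lem:log}
Let $z_1,\dots,z_N$ have pairwise nonnegative inner products, and let $\ip{u}{z_i}\ge\gamma>0$ for a unit vector $u$ and all $i$. Let $\dot w=\sum_i\alpha_i(t)z_i$ on $[0,T]$ with integrable $\alpha_i\ge0$, and let $\ip{w(0)}{z_i}\ge a_0>0$ for all $i$. Then
\[
\gamma^2\int_0^T\sum_i\frac{\alpha_i(t)}{\ip{w(t)}{z_i}}\,dt\le\log\Big(1+\frac{\gamma\|w(T)-w(0)\|}{a_0}\Big).
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the measure $\alpha_i(t)\,dt$ on $[0,T]\times[N]$. Its total mass $A$ satisfies $\gamma A\le\ip{u}{w(T)-w(0)}\le\|w(T)-w(0)\|$. Put
\[
S(t,i)=\ip{w(t)-w(0)}{z_i}=\int_{t'<t}\ip{z_{i'}}{z_i}\,d\nu(t',i')\ge0 .
\]
For each measurable set $E$, symmetry and nonnegativity of the inner products give
\[
\gamma^2\nu(E)^2\le\Big\|\int_Ez_i\,d\nu\Big\|^2=2\iint_{E\times E,\ t'<t}\ip{z_{i'}}{z_i}\,d\nu\,d\nu\le2\int_ES\,d\nu .
\]
Taking $E=\{S<r\}$, we obtain for every $r>0$
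\[
\int(r-S)_+\,d\nu\le r\nu(E)-\tfrac12\gamma^2\nu(E)^2=\int_0^{\nu(E)}(r-\gamma^2s)\,ds\le\int_0^A(r-\gamma^2s)_+\,ds .
\]
Now integrate against $2(a_0+r)^{-3}dr$. Since $\int_0^\infty2(r-x)_+(a_0+r)^{-3}dr=(a_0+x)^{-1}$ for $x\ge0$, this yields
\[
\int\frac{d\nu}{a_0+S}\le\int_0^A\frac{ds}{a_0+\gamma^2s}=\gamma^{-2}\log(1+\gamma^2A/a_0).
\]
The claim follows from $\ip{w(t)}{z_i}\ge a_0+S(t,i)$ and the bound on $A$.
\end{proof}

Define the clock $P(t)=\int_0^t\sum_{i,l}p_{il}$.

\begin{proposition}\label{prop:growth}
If every class has an anchor at time $0$, then along GF, $P(t)\le\Gamma\log\|\theta(t)\|+C$.
\end{proposition}
\begin{proof}
Fix an anchor $(w,v)$ for class $k$. By Lemma~\ref{lem:inv}, it follows \eqref{eq:linear} forever, and $\|\theta(t)\|$ stays bounded away from zero. Apply Lemma~\ref{lem:log} to $w$ with the vectors $\{x_i\}_{i\in\I_k}$ and $(u,\gamma)=(u_k,\gamma_k)$. Apply it to $v$ with the vectors $\{e_k-e_l\}_{l\ne k}$ and $(u,\gamma)=(\te_k,\kappa)$. Adding the two bounds gives
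\[
\int_0^t\sum_{i\in\I_k,\,l}p_{il}\Big(\gamma_k^2\frac{q_l}{a_i}+\kappa^2\frac{a_i}{q_l}\Big)\le2\log\|\theta(t)\|+C .
\]
The bracket is at least $2\kappa\gamma_k$. Divide by $2\kappa\gamma_k$ and sum over $k$.
\end{proof}

\para{Asymptotic analysis: global optimality of the margin} Define the gap
\[
g(\theta)=1-2\Gamma\,m(\theta)_+/\|\theta\|^2 .
\]
It lies in $[0,1]$ by Proposition~\ref{prop:opt}, and (c) says that $g\to0$.

\begin{proof}[Proof of (a)$\Rightarrow$(c) for GF]
Shift time so that the anchors exist at time $0$. We first note that $P(t)\to\infty$. Otherwise $\theta$ would be bounded, since $\|\dot\theta\|\le L\|\theta\|\dot P$, and then $\dot P$ would be bounded away from zero, a contradiction. Proposition~\ref{prop:growth} gives $\|\theta\|^{-2}\le Ce^{-2P/\Gamma}$. Hence $\|\theta\|\to\infty$ and $\int_0^\infty\dot P\|\theta\|^{-2}<\infty$.

By \eqref{eq:p} and Jensen's inequality,
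\[
\sum_{i,l}p_{il}m_{il}\le\sum_{i,l}p_{il}\log\frac1{p_{il}}\le\dot P\log\frac{nK}{\dot P}\le\dot P\big(m_++\log(2nK)\big).
\]
Together with \eqref{eq:G}, this shows
\[
\Gamma\ddt\log\|\theta\|=\frac{2\Gamma}{\|\theta\|^2}\sum_{i,l}p_{il}m_{il}\le\dot P\,\big(1-g+C\|\theta\|^{-2}\big).
\]
Integrating and using Proposition~\ref{prop:growth}, we find $\int_0^\infty g\dot P<\infty$. By \eqref{eq:lip}, $|\ddt g^2|\le4\Gamma L^2g\dot P$ almost everywhere, so $g$ converges. Its limit is zero because $P\to\infty$. Finally $m\to\infty$, so $\mathcal L\to0$.
\end{proof}

\para{Asymptotic analysis: directional convergence} The remaining implications have the same proof for GF and SGD.

\begin{proof}[Proof of (b)$\Rightarrow$(c), (c)$\Rightarrow$(a) and (c)$\Rightarrow$(b)]
Proposition~\ref{prop:opt} gives (b)$\Rightarrow$(c). Assume (c). Then all limit points of $\theta/\|\theta\|$ lie in $\M$. Let $J_k$ index the neurons that ever enter $\Sa_k$. By Lemma~\ref{lem:inv} the $J_k$ are disjoint, and after some time $t_0$ every neuron of every $J_k$ lies in $\Sa_k$. If a limit point has $[\bar\phi_k]_j>0$, its $j$-th neuron lies in the open cone $\Sa_k$, so $j\in J_k$. Thus each $J_k$ is nonempty, which proves (a).

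Suppose that two limit points have $\bar\phi_k\ne\bar\phi_k'$ for some $k$. The vector $b=\bar\phi_k-\bar\phi'_k$ is supported on $J_k$ and satisfies $\ip{b}{\bar\phi_k}>0>\ip{b}{\bar\phi'_k}$. By linearity, $z(t)=(W(t)b,V(t)b)$ solves \eqref{eq:linear}, or its discrete version, for $t\ge t_0$. Along one subsequence, $z/\|\theta\|\to s_k\ip{b}{\bar\phi_k}(u_k,\te_k)\in\Q_k$. So $z(t)\in\Q_k$ for all large $t$, by Lemma~\ref{lem:inv}. Along another subsequence, $z/\|\theta\|$ tends to a negative multiple of $(u_k,\te_k)$, which is outside the closure of $\Q_k$. This contradiction shows that the limit point is unique, which proves (b).
\end{proof}

\subsection{Outline of the Proofs for SGD and for the Initialization}
\para{Discrete time} The argument above does not use monotonicity of the loss or of the margin. This lets it survive discretization, although ReLU networks have no descent lemma. Appendix~\ref{app:sgd} shows that the second-order errors are absorbed by the gap when the gap is large, and are summable when it is small. This gives (a)$\Rightarrow$(c) for SGD and completes Theorem~\ref{thm:main}.

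\para{Finding anchors} The first part of Theorem~\ref{thm:random} is an estimate of the Gaussian measure of $\Sa_k$. Its second part and Theorem~\ref{thm:small} use the early alignment dynamics~\cite{maennel,mzv}. By Lemma~\ref{lem:inv} and Theorem~\ref{thm:main}, it is enough to follow one neuron at a time until it enters an open cone. The full proofs are in Appendix~\ref{app:init}.

\para{Limitations of current analysis} We retain orthogonal separability and a single hidden layer, and we prove no convergence rate. The threshold on $\epsilon$ in Theorem~\ref{thm:small} depends on the data and is not explicit. Condition~\eqref{eq:seed} is only one way of reaching (a), and we do not claim that the semi-local initialization of~\cite{mzv} implies it.

\section{Conclusion}
On orthogonally separable data, a two-layer ReLU network converges to NC exactly when each class acquires one anchor, and exactly when training maximizes the margin globally. Smallness, balancedness and continuous time are all unnecessary. It remains to determine the optimal width jointly in $n$, $K$ and $\mu$, and to find out whether deeper networks admit a similar criterion.

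\appendix
\section{Additional Remarks and Related Works}\label{app:remarks}
\para{Scalar-output binary networks} Replace each scalar-output neuron $(w,v)$ by $(w,v\te_1)$ and each $x_i$ by $x_i/\sqrt2$, with the positive label as class $1$. This preserves parameter norms, margins, $u_k$ and $s_k$. Up to a constant change of time, it turns GF for the logistic loss into our GF with $K=2$. For the exponential loss, replace $p_{il}$ by $e^{-m_{il}}$. The bounds \eqref{eq:p} still hold, and the $p_{il}$ still tend to a common positive constant as $\theta\to0$, so the GF proofs carry over.

The binary theorem of~\cite{mzv} assumes, among other things, a neuron with $v=\|w\|$ that is active on a point of class $1$, and symmetrically for class $2$. Such a $w$ lies outside the cone generated by class $2$. Hence $\|\Pi_1w\|<\|w\|=v=-\ip{v\te_1}{\te_2}$, which is \eqref{eq:seed}. Theorem~\ref{thm:small} therefore recovers that result with no condition on the other neurons.

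\para{Weak separability} Proposition~\ref{prop:opt} and the proof of (a)$\Rightarrow$(c) for GF remain valid when $\mu_s=\mu_d=0$. In that case (a) still implies that every limit point of $\theta/\|\theta\|$ lies in $\M$. This includes orthogonal inputs with arbitrary labels.

\para{Additional related works} The binary analysis on orthogonally separable data is due to Phuong and Lampert~\cite{phuong}, and was made quantitative in~\cite{min2024}. Wang and Pilanci~\cite{wang} show that a binary KKT point is globally optimal if it has, for each class, a neuron active on that whole class. This is a static precursor of condition (a). Their multi-class theorem concerns $K$ separate one-versus-all networks with small balanced initialization, so it does not cover a shared hidden layer with the softmax loss. The NC theorem of Telgarsky~\cite{telgarsky} allows standard initialization and gives a margin guarantee for binary labels on tightly clustered data.

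General results on homogeneous networks give stationarity of limit directions~\cite{lyuli,ss} and directional convergence of GF~\cite{jitel}, once the data have been fitted. Recent analyses of alignment treat the squared loss on orthogonal inputs~\cite{town} and binary convolutional networks~\cite{xiang}. To our knowledge, \cite{mzv} is the strongest earlier result on NC in the multi-class setting studied here.

\section{Asymptotic Convergence Analysis under SGD}\label{app:sgd}
We prove (a)$\Rightarrow$(c). By Lemma~\ref{lem:inv} we may assume that an epoch starts at time $0$ and that the anchors exist then. Put
\[
\textstyle\pi_{il}(t)=\eta\,p_{il}(\theta(t))\mathbf 1\{i\in B_t\},\qquad\delta_t=\sum_{i,l}\pi_{il}(t),\qquad M=KX^3/\lambda .
\]
Let $\Delta_e$ be the sum of $\delta_t$ over epoch $e$. Since $\Delta_e\le\eta n$, $M\ge2X$ and $1/\gamma_k\le X/\lambda$, we have
\begin{equation}\label{eq:const}
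M\Delta_e\le\tfrac1{100},\qquad L\le M/\sqrt2,\qquad\Gamma L^2\le2M .
\end{equation}

\subsection{Growth of anchors}
\begin{lemma}\label{lem:dgrowth}
For all $T$, $\ \sum_{t<T}\delta_t(1-3M\delta_t)\le\Gamma\log\|\theta(T)\|+C$.
\end{lemma}
\begin{proof}
Let $\delta_{t,k}=\sum_{i\in\I_k,l}\pi_{il}(t)$. It suffices to show, for each $k$,
\begin{equation}\label{eq:classk}
\kappa\gamma_k\sum_{t<T}\frac{\delta_{t,k}}{1+3M\delta_t}\le\log\|\theta(T)\|+C .
\end{equation}
The norm $\|\theta\|$ is bounded away from zero, so we may assume $\sum_t\delta_{t,k}=\infty$. Fix an anchor for class $k$; below, $i$ ranges over $\I_k$. Apply Lemma~\ref{lem:log} to the piecewise linear interpolations of $w$ and $v$. Since $a_i$ and $q_l$ are nondecreasing, we get
\begin{equation}\label{eq:dlog}
\sum_{t<T}\sum_{i,l}\pi_{il}(t)\Big(\gamma_k^2\frac{q_l(t)}{a_i(t+1)}+\kappa^2\frac{a_i(t)}{q_l(t+1)}\Big)\le2\log\|\theta(T)\|+C .
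\end{equation}
Let $\alpha_t$ and $\beta_t$ be the sums of $\sum_{i,l}\pi_{il}q_l$ and $\sum_{i,l}\pi_{il}a_i$ over the steps before $t$. Both tend to infinity, and
\[
a_i(t)-a_i(0)\in[\lambda\alpha_t,X^2\alpha_t],\qquad q_l(t)-q_l(0)\in[\beta_t,2\beta_t].
\]
For all large $t$ we thus have $\max_ia_i\le(2X^2/\lambda)\min_ia_i$ and $\max_lq_l\le3\min_lq_l$. Hence, for all $i,l$,
\[
a_i(t+1)\le a_i(t)+3X^2\delta_tq_l(t),\qquad q_l(t+1)\le q_l(t)+(4X^2/\lambda)\delta_ta_i(t).
\]
Put $x=\gamma_kq_l(t)$, $y=\kappa a_i(t)$ and $r=3M\delta_t\le1$. The last display implies $\kappa a_i(t+1)\le y+rx$ and $\gamma_kq_l(t+1)\le x+ry$. By Cauchy--Schwarz, the bracket in \eqref{eq:dlog} is at least
\[
\kappa\gamma_k\Big(\frac x{y+rx}+\frac y{x+ry}\Big)\ge\frac{\kappa\gamma_k(x+y)^2}{r(x+y)^2+2(1-r)xy}\ge\frac{2\kappa\gamma_k}{1+r}.
\]
This proves \eqref{eq:classk}, with the finitely many early steps absorbed into $C$.
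\end{proof}

\subsection{Proof of (a)$\Rightarrow$(c) for SGD}
Let $\theta_e$ be the first iterate of epoch $e$, and let $g_e=g(\theta_e)$. By \eqref{eq:G}, step $t$ has length at most $L\delta_t\|\theta(t)\|$. By \eqref{eq:lip} and \eqref{eq:const}, it changes
\begin{equation}\label{eq:step}
\text{$\log\|\theta\|$ by at most $M\delta_t$, and each $2\Gamma m_{il}/\|\theta\|^2$ by at most $8M\delta_t$.}
\end{equation}
We have $\sum_e\Delta_e=\infty$, since otherwise $\theta$ is bounded and $\Delta_e$ is bounded away from zero. Lemma~\ref{lem:dgrowth} gives $\|\theta_e\|^{-2}\le C\exp(-\Gamma^{-1}\sum_{e'<e}\Delta_{e'})$. Therefore $\|\theta\|\to\infty$ and
\begin{equation}\label{eq:summable}
\textstyle\sum_e\Delta_e\|\theta_e\|^{-2}<\infty .
\end{equation}

Fix an epoch $e$, and let $R$ be the least norm of its iterates. By \eqref{eq:step}, these iterates satisfy $\|\theta(t)\|^2\le(1+3M\Delta_e)R^2$. Let $\hat p_{il}\le1$ be the value of $p_{il}$ at the step that uses sample $i$, so that $\eta\sum_{i,l}\hat p_{il}=\Delta_e$. Let $(i^*,l^*)$ attain $m(\theta_e)$, and let $t^*$ be the step that uses $i^*$. Summing over the steps of the epoch, \eqref{eq:p} and Jensen's inequality give
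\begin{align*}
2\Gamma\sum_t\sum_{i,l}\frac{\pi_{il}(t)\,m_{il}(\theta(t))}{\|\theta(t)\|^2}
&\le\frac{2\Gamma\eta}{R^2}\sum_{i,l}\hat p_{il}\log\frac1{\hat p_{il}}
\le\frac{2\Gamma\Delta_e}{R^2}\Big(m_{i^*l^*}(\theta(t^*))_++\log(2nK)\Big)\\
&\le\Delta_e\Big((1-g_e+8M\Delta_e)(1+3M\Delta_e)+C\|\theta_e\|^{-2}\Big)\\
&\le\Delta_e\big(1-g_e+12M\Delta_e+C\|\theta_e\|^{-2}\big).
\end{align*}
By \eqref{eq:G}, $\|\theta(t+1)\|^2\le(1+L^2\delta_t^2)\|\theta(t)\|^2+4\sum_{i,l}\pi_{il}m_{il}$. Using $\log(1+x)\le x$ and \eqref{eq:const}, we obtain
\[
\Gamma\log\frac{\|\theta_{e+1}\|}{\|\theta_e\|}\le\Delta_e\big(1-g_e+13M\Delta_e+C\|\theta_e\|^{-2}\big).
\]
Sum over epochs and apply Lemma~\ref{lem:dgrowth} and \eqref{eq:summable}. For every $E$, this gives
\begin{equation}\label{eq:regret}
\textstyle\sum_{e<E}\Delta_e(g_e-16M\Delta_e)\le C .
\end{equation}

If $g_e\ge\frac12$, then $16M\Delta_e\le g_e/2$ by \eqref{eq:const}. If $g_e<\frac12$, then by \eqref{eq:step} all margins during the epoch are at least $R^2/(5\Gamma)$, so $\Delta_e\le\eta nK\exp(-R^2/(5\Gamma))\le C\|\theta_e\|^{-2}$. In both cases,
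\[
16M\Delta_e\le g_e/2+C\|\theta_e\|^{-2}.
\]
Combined with \eqref{eq:summable} and \eqref{eq:regret}, this yields first $\sum_e\Delta_eg_e<\infty$ and then $\sum_e\Delta_e^2<\infty$. By \eqref{eq:step}, $|g_{e+1}^2-g_e^2|\le16M\Delta_eg_e+64M^2\Delta_e^2$, so $g_e$ converges. Its limit is zero because $\sum_e\Delta_e=\infty$. Within epoch $e$ the gap changes by at most $8M\Delta_e\to0$, so (c) holds along all iterates. Since $\|\theta\|\to\infty$, the loss tends to zero. \qed

\section{Emergence of Anchors from the Initialization}\label{app:init}
\subsection{Proof of Theorem~\ref{thm:random}, part 1}
Only directions matter, so let $(w,v)$ be a standard Gaussian neuron, and fix $k$. Condition (iii) has probability $1/K$ and is independent of $w$.

Let $\hat x_i=x_i/\|x_i\|$ for $i\in\I_k$ and $\hat x_i=-x_i/\|x_i\|$ otherwise. Let $z$ be the point of least norm in the convex hull of $\{\hat x_i\}_{i\in\I_k}$, and put $u=z/\|z\|$. Then $\sqrt{\mu_s}\le\|z\|\le1$. We have $\ip{u}{\hat x_i}\ge\|z\|$ for $i\in\I_k$ and $\ip{u}{\hat x_i}\ge\mu_d$ otherwise, so $\ip{u}{\hat x_i}\ge\mu$ for all $i$.

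Write $w=\zeta u+w^\perp$ with $w^\perp\perp u$, and put $r=\sqrt{2\log n}>1$. Each event $\ip{w^\perp}{\hat x_i}\le-r$ has probability at most $\frac12e^{-r^2/2}=\frac1{2n}$. So with probability at least $\frac12$ none of them occurs. If in addition $\zeta\ge r/\mu$, then (i) and (ii) hold. For $x\ge1$, the Mills ratio bound gives
\[
\Pr(\zeta\ge x)\ge\frac{e^{-x^2/2}}{2x\sqrt{2\pi}}\ge\tfrac14e^{-x^2}.
\]
By independence, $\Pr((w,v)\in\Sa_k)\ge n^{-2/\mu^2}/(8K)$. The probability that some class has no anchor at time $0$ is thus at most $K\exp(-hn^{-2/\mu^2}/(8K))\le\delta$. Theorem~\ref{thm:main} finishes the proof. \qed

\subsection{Neuron dynamics at small scale}
At small scale the neurons decouple~\cite{maennel,mzv}, and each approximately follows
\begin{equation}\label{eq:limit}
\textstyle\dot w=\sum_i\xi_i\ip{v}{\te_{y_i}}x_i,\qquad\dot v=\sum_i\sigma(\ip{w}{x_i})\te_{y_i},\qquad\xi_i\in\partial\sigma(\ip{w}{x_i}).
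\end{equation}

\begin{lemma}\label{lem:transfer}
Let $U$ be an open cone. Suppose that every solution of \eqref{eq:limit} on $[0,\infty)$ that starts from the $j$-th neuron of $\theta_0$ meets $U$. Then, for all sufficiently small $\epsilon$, the $j$-th neuron of every GF trajectory from $\epsilon\theta_0$ meets $U$.
\end{lemma}
\begin{proof}
Suppose that this fails for trajectories $\theta^\epsilon$ along a sequence $\epsilon\to0$. By \eqref{eq:G} and Gr\"onwall's inequality, the curves $\theta^\epsilon(\kappa t)/\epsilon$ are uniformly bounded and uniformly Lipschitz on compact intervals. On such intervals the outputs are $O(\epsilon^2)$, so $\kappa\sum_lp_{il}(e_{y_i}-e_l)\to\te_{y_i}$ uniformly.

Pass to a subsequence along which the rescaled $j$-th neuron converges locally uniformly to some $(w,v)$, and the $\xi_{ij}(\kappa t)$ converge weak-$*$ in $L^\infty$ to functions $\xi_i$ with values in $[0,1]$. Almost everywhere, $\xi_i=1$ where $\ip{w}{x_i}>0$ and $\xi_i=0$ where $\ip{w}{x_i}<0$. Passing to the limit in the integral equations shows that $(w,v)$ solves \eqref{eq:limit}. It therefore meets $U$. Since $U$ is an open cone, so do the approximating neurons, a contradiction.
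\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}
By Lemmas~\ref{lem:inv} and~\ref{lem:transfer} and Theorem~\ref{thm:main}, it suffices to show that any solution of \eqref{eq:limit} that initially satisfies \eqref{eq:seed} meets $\Sa_k$. Put
\[
\textstyle b_l=\ip{v}{\te_l},\qquad H_l=\sum_{i\in\I_l}\sigma(\ip{w}{x_i}),\qquad\rho=\|\Pi_kw\|.
\]
Then $\dot b_l\le H_l$. The function $\rho^2/2$ is continuously differentiable in $w$, with gradient $\Pi_kw$. The projection property and Assumption~\ref{as:data} give
\[
\ip{\Pi_kw}{x_i}\ge\ip{w}{x_i}\quad(i\notin\I_k),\qquad\ip{\Pi_kw}{x_i}\le-\mu_d\rho\|x_i\|\quad(i\in\I_k).
\]
As long as $b_l<0$ for all $l\ne k$, we have $b_k=-\sum_{l\ne k}b_l>0$, and hence
\begin{equation}\label{eq:rho}
\textstyle\frac12\ddt\rho^2\le\sum_{l\ne k}b_lH_l-\mu_d\,\rho\,b_k\sum_{i\in\I_k}\xi_i\|x_i\|,\qquad\frac12\ddt b_l^2\ge b_lH_l\quad(l\neq k).
\end{equation}
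Every term on the right of the first inequality is nonpositive, so each $b_l^2-\rho^2$ with $l\ne k$ is nondecreasing. These quantities start positive. Thus there is $c>0$ with $b_l\le-c$ for $l\ne k$ and $b_k\ge c$ at all times. In particular (iii) always holds.

For $i\in\I_k$, every term of $\ip{\dot w}{x_i}$ is nonnegative. A point $x_{i_0}$ of class $k$ that is active initially therefore stays active, and $\ip{\dot w}{x_i}\ge c\lambda$ for all $i\in\I_k$. By \eqref{eq:rho}, $\rho$ is nonincreasing and $\dot\rho\le-c\mu_d\|x_{i_0}\|$ while $\rho>0$. So after a finite time $t_1$, condition (i) holds and $\rho=0$. The latter means that $\ip{w}{x_i}\le0$ for all $i\notin\I_k$.

It remains to make these inequalities strict. Take $t>t_1$ at which \eqref{eq:limit} holds, and let $Z=\{i\notin\I_k:\ip{w(t)}{x_i}=0\}$. For $i\in Z$, the function $\ip{w}{x_i}$ has a local maximum at $t$, so $\ip{\dot w}{x_i}=0$. We can write $\dot w=z_1-z_2$, where $z_1=b_k\sum_{i\in\I_k}x_i$ and $z_2$ is a nonnegative combination of $\{x_i\}_{i\in Z}$. Then $0=\ip{\dot w}{z_2}\le-\|z_2\|^2$, so $\dot w=z_1$. But $\ip{z_1}{x_i}<0$ for all $i\notin\I_k$. Hence $Z$ is empty and (ii) holds. \qed

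\subsection{Proof of Theorem~\ref{thm:random}, part 2}
\para{The data} Work in $\R^N\times\R^K$, and let $d_1,\dots,d_N$ be the standard basis of $\R^N$. Class $1$ consists of the $N$ points $x_i=(d_i,N^{-1/2}\te_1)$. Each class $l\ge2$ is the single point $(0,\te_l)$. Assumption~\ref{as:data} holds with $\mu_s=1/(N+1)$ and $\mu_d=1/((K-1)\sqrt{N+1})$, so $\mu$ is as stated.

\para{A typical neuron} Write a neuron as $w=(\alpha,\sqrt N z)$ and $v=\sqrt N\hat v$. Let $\beta=1/(1000K)$. Call the initial neuron \emph{typical} if
\[
\|\alpha\|^2\le2N,\qquad\|z\|\le\beta,\qquad\|\hat v\|\le\beta,\qquad|F|\ge N/8,\ \text{ where }F=\{i:\alpha_i(0)\ge1\}.
\]
A standard Gaussian exceeds $1$ with probability more than $0.15$. By Hoeffding's inequality and $\chi^2$ tail bounds, a standard Gaussian neuron is typical with probability at least $1-e^{-c_KN}$ for large $N$.

We show that every solution of \eqref{eq:limit} from a typical neuron meets $\T_1$. This suffices. Indeed, if all $h$ neurons are typical and $\epsilon$ is small, then by Lemmas~\ref{lem:inv} and~\ref{lem:transfer} they all end in $\T_1$. Since $\Sa_2$ is invariant and disjoint from $\T_1$, class $2$ never has an anchor.

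\para{The dynamics} Use the time $\tau=\sqrt N\,t\in[0,1]$. Since $\|\sum_{i\le N}\xi_ix_i\|\le\sqrt{2N}$, we have $\|(\dot w,\dot v)\|\le(\sqrt{2N}+K)\|(w,v)\|$. For large $N$, Gr\"onwall's inequality gives $\|z\|,\|\hat v\|\le15$ on this interval. Put $b=\ip{\hat v}{\te_1}$, $\zeta=\ip{z}{\te_1}$ and $\bar\xi=\frac1N\sum_{i\le N}\xi_i$. Then \eqref{eq:limit} becomes
\[
\textstyle\alpha_i'=\xi_ib,\qquad z'=\bar\xi b\,\te_1+E_1,\qquad\hat v'=\frac1N\sum_{i\le N}\sigma(\alpha_i+\zeta)\,\te_1+E_2 .
\]
The terms $E_1,E_2$ come from the classes $l\ge2$. Their norms are at most $15K/\sqrt N$, which is at most $\beta$ for large $N$.

On $[0,1]$ we obtain in turn $b\ge-2\beta$, $\zeta\ge-4\beta$, and $\alpha_i+\zeta\ge1-6\beta\ge\frac12$ for $i\in F$. Therefore $\bar\xi\ge\frac18$ and $b'\ge\frac1{16}-\beta$. It follows that
\[
b(\tau)\ge\tfrac\tau{16}-2\beta,\qquad\zeta'(\tau)\ge\tfrac\tau{128}-3\beta,\qquad\zeta(1)\ge\tfrac1{256}-4\beta .
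\]
The components of $z(1)$ and $\hat v(1)$ orthogonal to $\te_1$ have norm at most $2\beta$. Since $(2K+2)\beta<1/256$, for every $l\ge2$ we have
\[
\ip{z(1)}{\te_l}\le-\frac{1/256-4\beta}{K-1}+2\beta<0,\qquad\ip{\hat v(1)}{e_1-e_l}\ge\kappa\big(\tfrac1{16}-2\beta\big)-2\sqrt2\beta>0 .
\]
The neuron thus lies in $\T_1$ at $\tau=1$. \qed

\end{document}
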